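# The Price of Determinism: Node-Based Optimality Conditions for Cache-Enabled Computing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal-cost conditions certify optimal routing with a few numbers per link. They have been extended to networks that also place computation and cache data and results, but without a bound on the ratio between the certified cost and the optimum.

We prove that this ratio is polynomial for every deterministic condition on hop-by-hop strategies that uses short messages. If $n$ nodes exchange $\beta$ bits per link, the worst-case ratio is $\Omega(\sqrt{n/\beta}/\log n)$, already for one data object, one computation, and linear, direction-dependent costs. For such instances with polynomially bounded integer data, we match the bound up to logarithmic factors once $\beta$ exceeds a multiple of $\log^2 n$. With symmetric M/M/1 links and $O(1/\varepsilon)$ objects, the ratio is at least $n^{1-\varepsilon}$ whenever $\beta\le n^{\varepsilon^2/12}$.

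Randomization removes the obstacle. For convex link and CPU costs and linear storage costs, we give a condition that can be tested by randomized shortest-path computations, holds at every optimal time-shared strategy, and certifies a logarithmic ratio. For smooth costs, an online algorithm attains a ratio logarithmic in the range of prices, measured on time-averaged loads.

## 1 Introduction

Edge and fog platforms serve requests that need both data and computation. They must decide how to route each request, where to execute it, and which data and results to keep in rented storage. These decisions interact through congestion, and they are meant to be made by nodes that talk only to their neighbors.

For routing alone, Gallager [1] showed that neighbors can verify global optimality by comparing one marginal cost per destination. His approach has been extended to computation offloading [2] and to elastic caching [3]. The LOAM framework of Zhang and Yeh [4] combines both with the reuse of computed results. Once caches enter, however, the guarantees weaken. The offline bound in [4] concerns a gain measured from a large constant, and the online bound contains the caching and traffic variables of the competing strategy. Neither bounds the ratio of the cost to the optimal cost. We ask whether *any* condition of this kind can do so.

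Local verification is studied in distributed computing through proof labeling schemes [5], including approximate ones [6, 7]. The closest results on placement concern dominating sets. A logarithmic ratio is achievable deterministically in polylogarithmically many rounds when clients are adjacent to their facilities [8, 9], and with randomization when they are two hops away [10]. The lower bounds for dominating sets in [10, 11] exclude ratios that are at most logarithmic. These results leave room for a deterministic condition with a logarithmic ratio.

We rule this out for conditions with short messages. The value of a cache depends on how many *distinct* requesters could use it. With short deterministic messages, a network cannot tell whether parallel regions connect the cache to the same requesters or to different ones.

Our contributions are as follows.

- We prove unconditional lower bounds for all deterministic conditions and distributed algorithms that produce hop-by-hop strategies with $\beta$ bits per link. The ratio is $\Omega(\sqrt{n/\beta}/\log n)$ for linear, direction-dependent costs. It is at least $n^{1-\varepsilon}$ for symmetric M/M/1 links if $\beta\le n^{\varepsilon^2/12}$ (Theorem 1).
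- For linear costs and polynomially bounded integer data, we construct a condition showing that the square-root trade-off is tight up to logarithmic factors (Theorem 2).
- For convex costs and time-shared strategies, we give a randomly testable condition that is necessary for optimality and sufficient up to a logarithmic factor on storage (Theorem 3). We also give an online algorithm for smooth costs (Theorem 4). For linear costs, this separates randomized from deterministic communication exponentially (Corollary 1).

The lower bounds use the idea of strong fooling sets from Chakrabarti and Kale [12]. The upper bounds use Young's guarantee for facility location [13], Cohen's size estimation [14], exponential shifts [15], the set cover schedule of Grunau et al. [16], and Frank–Wolfe averaging [17]. Randomized counting was combined with distributed covering in [10].

## 2 Network model

### 2.1 Cache-enabled computing network

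We use the model of [4]. The network is connected, has $n$ nodes, and its directed links come in opposite pairs. There are finite catalogs $\mathcal F$ of computations and $\mathcal C$ of data objects. Object $k$ is kept permanently by a nonempty set $\mathcal S_k$ of servers. Node $i$ requests computation $m$ on object $k$ at rate $r_i(m,k)$. The data has size $L^{\rm d}_k>0$, the result has size $L^{\rm c}_{mk}>0$, and the workload at node $i$ is $W_{imk}\ge0$. Responses retrace the paths of their requests.

For each $k$, define a *request graph* with $M=n(|\mathcal F|+1)$ vertices. Vertex $(i,m)$ represents requests at node $i$ for result $m$, and $(i,0)$ represents requests at $i$ for the data. A unit of request flow creates the following loads.

| Arc | Load |
|---|---|
| $(i,m)\to(j,m)$, for a link $(i,j)$ | $L^{\rm c}_{mk}$ on link $(j,i)$ |
| $(i,m)\to(i,0)$ | $W_{imk}$ on CPU $i$ |
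| $(i,0)\to(j,0)$, for a link $(i,j)$ | $L^{\rm d}_k$ on link $(j,i)$ |

We write $r_x$ for the rate generated at vertex $x$. Caching at a vertex occupies the size of the corresponding result or data at its node. The *server vertices* $(i,0)$, $i\in\mathcal S_k$, hold the data at no charge.

### 2.2 Node-based strategies

A *hop-by-hop strategy* gives each vertex a caching probability $y_x$ and forwarding fractions $\phi_{xx'}$, with $y_x+\sum_{x'}\phi_{xx'}=1$ and $y_x=1$ at server vertices. The arcs with positive fractions must contain no directed cycle. The traffic satisfies
$$t_x=r_x+\sum_{x'}\phi_{x'x}t_{x'}.$$
The strategy determines a load vector $z=(F,G,Y)$ of link flows, CPU workloads and expected cache sizes.

A strategy is *pure* if all its variables are 0 or 1. Let $\mathcal Z$ be the convex hull of the load vectors of pure strategies. Its points are the loads of *time-shared* strategies. Every hop-by-hop strategy has its load vector in $\mathcal Z$: let each vertex independently choose to cache, or choose one next hop, according to $(y,\phi)$.

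### 2.3 Problem formulation

The aggregated cost is
$$T(z)=\sum_{(i,j)}D_{ij}(F_{ij})+\sum_iC_i(G_i)+\sum_iB_i(Y_i).$$
Each function is convex, nondecreasing and zero at zero. It is continuously differentiable on an interval $[0,\mu)$, with $\mu\le\infty$, and it blows up at $\mu$ if $\mu$ is finite. An M/M/1 link of service rate $\mu$ has cost $F/(\mu-F)$. Let $T^*$ be the minimum cost of a hop-by-hop strategy.

A node's *input* consists of its identifier and those of its neighbors, its rates and workloads, the objects it serves, and the cost functions of its CPU, cache and links. Nodes may also know $n$, the catalogs, the object sizes, and bounds on the numerical data.

**Definition 1.** In a *local condition*, each node receives its input and an arbitrary *advice* string. The nodes run a deterministic synchronous protocol. Each then rejects or outputs its own variables $(y,\phi)$. The condition *uses $\beta$ bits* if the entire transcript on each link takes at most $2^\beta$ values. It has *gap* $\alpha\ge1$ if, on every instance with $T^*<\infty$:

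1. some advice causes no node to reject;
2. whenever no node rejects, the outputs form a hop-by-hop strategy of cost at most $\alpha T^*$.

Advice length and local computation are unrestricted. In a marginal-cost condition, the advice is the strategy together with its traffic and marginals. Loop-freedom can be checked with one additional rank per vertex. Traffic measurements count as communication, at the precision to which they are used. A deterministic distributed algorithm is the special case with empty advice.

## 3 Deterministic conditions: a polynomial gap

### 3.1 Lower bounds

**Theorem 1.** *Consider a local condition that uses $\beta\ge1$ bits and has gap $\alpha$ on networks with at most $n$ nodes.*

*(a) We have $\alpha=\Omega(\sqrt{n/\beta}/\log n)$. This holds even for instances with one data object, one computation, linear direction-dependent costs, and polynomially bounded integer data.*

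*(b) Fix $\varepsilon\in(0,1)$. If $n$ is sufficiently large and $\beta\le n^{\varepsilon^2/12}$, then $\alpha\ge n^{1-\varepsilon}$. This holds even for instances with $O(1/\varepsilon)$ objects, one computation of zero workload, linear storage costs, and M/M/1 links with equal service rates in both directions.*

*Proof.* See Appendix B. ∎

### 3.2 A pasting lemma

Both parts use the same *frame*. For integers $d\ge1$ and $q\ge2$, set
$$\Delta=96d(\beta+1),\qquad w=q\Delta,\qquad N=w^d,\qquad s=\lceil 2q\ln(4d)\rceil .$$
The frame has levels $U_0,\dots,U_d$, each a copy of $\{1,\dots,w\}^d$. Let $P_j$ be the set of pairs $(a,b)\in U_{j-1}\times U_j$ that agree outside coordinate $j$. For each $b\in U_j$, split the $w$ pairs ending at $b$ into $\Delta$ fixed groups of size $q$. A *pattern* $X\subseteq P_j$ contains one pair from every group.

Between $U_{j-1}$ and $U_j$ lie $s$ disjoint *modules*. Each module has its own copy $a'$ of every $a\in U_{j-1}$ and its own copy $b'$ of every $b\in U_j$. It has $2N$ *boundary links*, $aa'$ and $b'b$. It also has its own pattern $X$, with an internal link $a'b'$ for each $(a,b)\in X$. The direction $a\to a'\to b'\to b$ is called *forward*.

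A *framed family* has one instance for every choice of module patterns, with these properties:

- Module nodes have no further links, and their inputs depend only on the pattern of their module.
- The inputs of all other nodes are independent of the patterns.
- Every instance has finite $T^*$, one computation $m$, and a distinguished *main object*.

A node $i\in U_d$ is *heavy* if $y_{(i,m)}+y_{(i,0)}\ge1/2$ for the main object.

**Lemma 1.** *Suppose a local condition uses $\beta$ bits and satisfies item 1 of Definition 1 on a framed family. Then some instance has advice under which no node rejects and:*

*(i) some node of $U_d$ is reachable by forward paths from at least $3N/4$ nodes of $U_0$;*

*(ii) if $A$ is the set of heavy nodes in the output, at most $|A|\Delta^d$ nodes of $U_0$ have a forward path to $A$.*

*Proof.* See Appendix A. ∎

### 3.3 A matching condition for linear costs

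Nonnegative prices on links, CPUs and caches give each arc of a request graph a length $\ell_{xx'}$. They also give each vertex a caching price $b_x$, with $b_x=0$ at server vertices. Let $\operatorname{dist}$ denote directed distance. A *placement* $S$ is a vertex set containing the server vertices. With shortest-path forwarding, it costs $c(S)+b(S)$, where
$$c(S)=\sum_v r_v\operatorname{dist}(v,S),\qquad b(S)=\sum_{x\in S}b_x .$$
Ties are broken by hop count, so forwarding is loop-free. For *bids* $a_v\ge0$, define
$$\Gamma_x(a)=\sum_v r_v\,\big(a_v-\operatorname{dist}(v,x)\big)^+ .$$
If $a_v=\operatorname{dist}(v,S)$, then $\Gamma_x(a)=c(S)-c(S\cup\{x\})$.

The next lemma is facility location duality combined with the guarantee of [13].

**Lemma 2.** *(i) For all bids $a$ and placements $S$,*
$$\sum_v r_va_v\le c(S)+\sum_{x\in S}\Gamma_x(a).$$
*(ii) There are bids with $\Gamma_x(a)\le(1+\ln M)b_x$ for all $x$ and $\sum_vr_va_v\ge\min_S\,[c(S)+b(S)]$.*

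*Proof.* See Appendix C. ∎

A single global inequality $\sum_i e_i\ge0$ among locally known numbers is easy to certify (cf. [5]). The advice specifies a *transfer* on each link, and node $i$ checks that $e_i$ plus its net incoming transfer is nonnegative. Partial sums along a spanning tree supply such transfers. The difficult part is to bound $\Gamma_x$ at every $x$ simultaneously. We do so by keeping only a sample of the bids.

**Theorem 2.** *Assume linear costs and integer data bounded by a polynomial in $M$. For every integer $\kappa\ge1$ there is a local condition with gap*
$$O\Big(\big(1+\sqrt{M/\kappa}\big)\log^2M\Big)$$
*that exchanges $O((\kappa+\log M)\log M)$ bits per arc of each request graph.*

*Proof.* See Appendix D. ∎

With one object and one computation, $M=2n$. For the instances of Theorem 1(a), the best gap is therefore $\sqrt{n/\beta}$ up to logarithmic factors, for all $\beta$ between a constant multiple of $\log^2n$ and $n$.

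## 4 Randomized online solution

### 4.1 Randomized marginals

A *sweep* is one Bellman–Ford computation on a request graph. It sends one number per arc per round. It takes $h$ rounds, where $h\le M$ is a known bound such that every reachable pair has a shortest path of at most $h$ arcs.

Fix $\theta>0$. Each vertex $v$ with $r_v>0$ draws an independent exponential variable $\zeta_v$ of mean $\theta/r_v$. One sweep gives every vertex the value
$$\psi_x=\max_v\big(a_v-\zeta_v-\operatorname{dist}(v,x)\big)^+ .$$
By independence,
$$\Pr[\psi_x=0]=\exp(-\Gamma_x(a)/\theta).\tag{1}$$
Each requester is counted once, however many paths join it to $x$.

**Lemma 3.** *Fix bids $a$ and thresholds $\tau_x\ge0$ whose positive values lie in a known range of ratio $2^\sigma$, with $\sigma\ge1$. Using $O(\sigma\log(M/\delta))$ sweeps, every vertex can answer "low" or "high" so that the following holds with probability at least $1-\delta$. Every $x$ with $\Gamma_x(a)\le\tau_x$ answers low, and every $x$ with $\Gamma_x(a)>2\tau_x$ answers high.*

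*Proof.* A vertex with $\tau_x>0$ uses the power of two $\theta\in[\tau_x,2\tau_x)$. Put $u=\tau_x/\theta\in(1/2,1]$. In the two cases, the probability in (1) is at least $e^{-u}$ or at most $e^{-2u}$. These numbers differ by more than $0.2$. By Hoeffding's inequality, $O(\log(M/\delta))$ sweeps for each $\theta$ distinguish the cases at all vertices. One further sweep with $\zeta=0$ decides whether $\Gamma_x(a)=0$, which handles zero thresholds. ∎

### 4.2 Optimality condition

Let $z\in\mathcal Z$ have finite cost, and use the marginal costs $\pi=\nabla T(z)$ as prices. The condition with parameter $\alpha\ge1$ asks for bids in all request graphs such that
$$\Gamma_x(a)\le\alpha b_x\quad\text{for every }x,\qquad\quad \sum_k\sum_vr_va_v\ge\langle\pi,z\rangle .\tag{2}$$
For $z^\dagger=(F^\dagger,G^\dagger,Y^\dagger)$, write $z^\dagger[\alpha]=(F^\dagger,G^\dagger,\alpha Y^\dagger)$.

**Theorem 3.** *(i) If (2) holds, then $T(z)\le T(z^\dagger[\alpha])$ for every $z^\dagger\in\mathcal Z$. In particular, $T(z)\le\alpha T^*$ when storage costs are linear.*

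*(ii) Every finite-cost minimizer of $T$ over $\mathcal Z$ satisfies (2) with $\alpha=1+\ln M$.*

*(iii) Suppose nodes know their own loads, and the positive prices $b_x$ lie in a known range of ratio $2^\sigma$. Bids and transfers fixed in advance can be tested with $O(\sigma\log(M|\mathcal C|/\delta))$ sweeps per object. If the bids satisfy (2), suitable transfers make the test accept with probability at least $1-\delta$. If they violate (2) with parameter $2\alpha$, it rejects with probability at least $1-\delta$.*

*Proof.* See Appendix E. ∎

The caching test in [4] values a cache at $x$ by the traffic already passing through $x$. The quantity $\Gamma_x$ also includes the traffic that the cache could attract.

Randomization is known to save communication in verification generally [18]: each node can be given the whole instance and compare fingerprints with its neighbors. Here that would leave each node with an NP-hard problem. Condition (2) needs only one bid per vertex and one transfer per link.

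### 4.3 Online adaptive algorithm

Fix an object and prices, and let $S_0=\{x:b_x=0\}$. Let $\Lambda\ge2$ be a known bound on $c(S_0)/b_x$ over $x\notin S_0$. Put $J=\lceil\log_2\Lambda\rceil$ and $\alpha_\Lambda=8J+16$.

> **Algorithm 1: Randomized placement**
>
> Set $S=S_0$. For stages $j=J,J-1,\dots,0$:
>
> 1. Mark every vertex outside $S$ active.
> 2. For $p=2^{-\lceil\log_2M\rceil},\dots,\tfrac14,\tfrac12,1$:
>    - Compute $a_v=\operatorname{dist}(v,S)$ by one sweep.
>    - Apply Lemma 3 with $\tau_x=2^{j+2}b_x$. Vertices answering low become inactive.
>    - Each active vertex independently joins $S$ with probability $p$. Those that join become inactive.
>
> Cache at $S$ and forward along shortest paths.

A total error probability $\delta$ is divided equally among the tests.

**Lemma 4.** *For every placement $S^\dagger$, the output satisfies*
$$\mathbb E[c(S)+b(S)]\le c(S^\dagger)+\alpha_\Lambda b(S^\dagger)+\delta\Big(c(S_0)+\sum_xb_x\Big).$$

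*Proof.* See Appendix F. ∎

The online algorithm works in slots. Let $z_t$ be the load in slot $t$, let $\bar z_t$ be the average of $z_1,\dots,z_t$, and set $\bar z_0=0$. In slot $t$, run Algorithm 1 for every object with prices $\nabla T(\bar z_{t-1})$ and $\delta=1/(t+1)$. Each price depends only on a locally measured average, and each requester needs only its own current rates.

**Theorem 4.** *Assume the costs are finite, their derivatives are Lipschitz on bounded sets, and $B_i'(0)>0$ for all $i$. Let the rates follow any bounded sequence fixed in advance, and let $\Lambda$ and the known price range be valid in all slots. If $z^\dagger_u$ is any time-shared load vector for the rates of slot $u$, then*
$$\mathbb E\,T(\bar z_t)\le\frac1t\sum_{u=1}^tT\big(z_u^\dagger[\alpha_\Lambda]\big)+O\Big(\frac{1+\log t}{t}\Big),$$
*where the hidden constant depends on the instance. For constant rates and any $z^\dagger\in\mathcal Z$, almost surely*
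$$\limsup_{t\to\infty}T(\bar z_t)\le T\big(z^\dagger[\alpha_\Lambda]\big).$$

*Proof.* See Appendix G. ∎

To use M/M/1 costs, continue each one by its tangent line beyond a cut-off load. This only lowers the costs. If every cost at its cut-off exceeds $T(z^\dagger[\alpha_\Lambda])$, the almost-sure bound forces all average loads below their cut-offs eventually. That bound then holds for the original costs.

As in [4], costs are evaluated at averaged loads, and refilling caches between slots is not charged.

**Corollary 1.** *Consider instances with one object, one computation, linear costs, polynomially bounded integer data, and $h=25$. Algorithm 1 uses no advice and $O(\log^5n)$ bits per link. It returns a pure strategy of expected cost $O(\log n)\,T^*$. Every deterministic algorithm or local condition with gap $O(\log n)$ on these instances needs $\Omega(n/\log^4n)$ bits per link.*

*Proof.* See Appendix G. ∎

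## 5 Conclusion

No choice of marginal costs gives hop-by-hop caching a subpolynomial gap, as long as the condition is deterministic and uses $n^{o(1)}$ bits per link. For linear costs, the trade-off between gap and communication follows a square-root law. Randomized marginals give a logarithmic gap, using time sharing when costs are nonlinear.

Our lower bounds rely on links that are effectively one-way, through either asymmetric prices or background congestion. The best deterministic gap for symmetric linear costs remains open.

## A Proof of Lemma 1

A tuple $\xi=(X_1,\dots,X_d)$ of patterns defines a *uniform instance*, in which all modules between $U_{j-1}$ and $U_j$ have pattern $X_j$. For each $\xi$, fix advice under which no node rejects. Let $A_d(\xi)$ be the resulting heavy set, and define
$$A_{j-1}(\xi)=\{a:(a,b)\in X_j\text{ for some }b\in A_j(\xi)\}.$$
Then $|A_0(\xi)|\le|A_d(\xi)|\Delta^d$.

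**Signatures.** Consider a module $\rho$ between $U_{j-1}$ and $U_j$. Its *signature* under $\xi$ consists of the transcripts on its boundary links and the two sets $A_{j-1}(\xi)$ and $A_j(\xi)$. There are at most $2^{2N(\beta+1)}$ signatures. Tuples giving $\rho$ the same signature form a *$\rho$-class*.

Choose $\xi$ uniformly at random, and put
$$p_0=\frac{2^{-2N(\beta+1)}}{2ds}.$$
For a fixed module, the classes of probability less than $p_0$ have total probability at most $1/(2ds)$. There are $ds$ modules. Hence some tuple $\xi^0$ lies in a $\rho$-class of probability at least $p_0$ for every $\rho$. Fix such a tuple.

**Large classes cover new pairs.** Let $Q\subseteq P_j$ satisfy $|Q|\ge|P_j|/(4d)=Nw/(4d)$. For a random pattern, $|X_j\cap Q|$ is a sum of independent indicators, one per group. Its mean is $|Q|/q\ge24N(\beta+1)$. By the Chernoff bound,
$$\Pr\Big[|X_j\cap Q|<\frac{|Q|}{2q}\Big]\le e^{-3N(\beta+1)}<p_0 .$$
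The last inequality uses $\ln(2ds)\le N$, which follows from $s\le9qd$ and $N\ge96qd$. So for every module $\rho$ at this level, the $\rho$-class of $\xi^0$ contains a tuple whose $j$th pattern covers at least a $1/(2q)$ fraction of $Q$.

Process the $s$ modules between $U_{j-1}$ and $U_j$ in order. Let $Q$ be the set of pairs not covered by the patterns chosen so far. If $|Q|\ge|P_j|/(4d)$, choose a tuple $\xi^\rho$ as above. Otherwise choose $\xi^\rho=\xi^0$. Give module $\rho$ the $j$th pattern of $\xi^\rho$. Since $(1-1/(2q))^s\le1/(4d)$, at most a $1/(4d)$ fraction of $P_j$ remains uncovered.

**Pasting.** Give the nodes of module $\rho$ their advice from $\xi^\rho$, and all other nodes their advice from $\xi^0$. By induction on rounds, each node behaves exactly as in the run from which its advice was taken. Indeed, a non-boundary link has both ends in the same run, and on a boundary link the two runs have the same transcript. Thus no node rejects, and the heavy set is $A=A_d(\xi^0)$.

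**Property (i).** Choose $a\in U_0$ and $b\in U_d$ independently and uniformly. Transform $a$ into $b$ by replacing coordinates $1,\dots,d$ in order. Step $j$ uses a uniform pair of $P_j$, so all steps are covered with probability at least $3/4$. Averaging over $b$ proves (i).

**Property (ii).** The signature contains $A_{j-1}$ and $A_j$. In every chosen pattern, a pair ending in $A_j(\xi^0)$ therefore starts in $A_{j-1}(\xi^0)$. Every forward path from $U_0$ to $A$ starts in $A_0(\xi^0)$, which proves (ii). ∎

## B Proof of Theorem 1

In both parts, all workloads are zero, and the main object and its result have size 1. We view requests as following the Markov chain defined by $(y,\phi)$. We use two observations.

**(O1)** Loop-freedom implies that a request visits each vertex at most once. If an object has total request rate $R$, a set of vertices therefore answers a rate of at most $R\sum y_x$, summed over that set.

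**(O2)** A main request entering a non-heavy node of $U_d$ is answered there with probability less than $1/2$. Otherwise it leaves by a backward move. The rate answered at such nodes is thus at most the rate of backward moves out of them.

### B.1 Linear costs

Take $d=1$ and $q=\lfloor\sqrt{n/(1536\beta)}\rfloor$. If $q<16$, the claim follows from $\alpha\ge1$. Otherwise set
$$g=\lceil\log_2q\rceil,\qquad R=qN,\qquad K=\frac q{4g}.$$

Add $R$ requesters of rate 1. Join each to at most $g$ nodes of $U_0$ so that:

- **(P1)** for every $W\subseteq U_0$ with $|W|\le N/4$, fewer than $N$ requesters have all their $U_0$-neighbors in $W$;
- **(P2)** every set of at most $N/(4g)$ nodes of $U_0$ is adjacent to at most $R/2$ requesters.

To see that this is possible, choose the $g$ neighbors independently and uniformly. Property (P1) fails with probability at most $2^N\binom RN4^{-gN}\le(2e/q)^N$. In (P2), each requester is adjacent to a given set with probability at most $1/4$. By Hoeffding's inequality, (P2) fails with probability at most $2^Ne^{-R/8}$. The two bounds sum to less than 1. Fix one such choice of links for the whole family.

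Add a server adjacent to every node outside the modules. Moves from requesters to $U_0$ also count as forward. A forward move of a request costs nothing, and every other move along a link costs $K/R$ per unit rate. Storage costs 1 per unit at $U_1$ and $K$ elsewhere.

This is a framed family. Multiplying all costs by $4gR$ makes the data polynomially bounded integers. Since $s\le3q$, the number of nodes is
$$R+2N+2Ns+1\le8qN\le1536q^2\beta\le n.$$

Take the instance and advice from Lemma 1. Cache the result at the node given by (i). By (P1), fewer than $N$ requesters lack a forward path to it, and they can use the server directly. Hence
$$T^*\le1+NK/R\le2 .$$

Let $T$ be the cost of the accepted strategy. We show that $T\ge K/6$. We may assume $T<K/2$, so that $|A|\le2T<K$. By (ii), at most $K\Delta=N/(4g)$ nodes of $U_0$ have a forward path to $A$. By (P2), at least $R/2$ requesters have no such path. Each of their requests does one of the following:

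- It makes a non-forward move. The total rate is at most $RT/K$.
- It is answered by a cache outside $U_1$. The rate is at most $RT/K$ by (O1).
- It is answered in $U_1\setminus A$. The rate is at most $RT/K$ by (O2).

Thus $R/2\le3RT/K$, so $T\ge K/6$. Consequently
$$\alpha\ge K/12=\Omega\big(\sqrt{n/\beta}/\log n\big).$$

### B.2 Symmetric M/M/1 links

Take $d=\lceil3/\varepsilon\rceil$ and $q\ge6$, to be fixed below. Each node of $U_0$ requests the main object at rate 1. Add a gateway, joined to every node of $U_0$ with service rate 2. Add the main server, joined only to the gateway with service rate $3N/8$. All frame links have service rate $2N$.

The frame has layers $0,\dots,3d$, counting the two sides of the modules as separate layers. Its links join consecutive layers. Let $E=dsN(\Delta+2)$ be their number, counting opposite links once, and set
$$K=\frac{q^d}6,\qquad \eta=\frac N{64E},\qquad \Pi=132E^2,\qquad L=2EK .$$
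Storage costs $\Pi$ per unit at $U_d$ and $K\Pi$ elsewhere.

For $j=1,\dots,3d$, add a *background object* whose data and result have size $L$. Its servers are the nodes of layer $j-1$. Each node of layer $j$ requests it at a bit rate equal to $2N-\eta$ times its number of neighbors in layer $j-1$.

Background requests can be served by those neighbors, and the main result can be cached at all of $U_0$. So $T^*<\infty$ for all patterns, and this is a framed family. Take the instance and advice from Lemma 1.

**The optimum.** Serve the background directly. Each frame link then carries $2N-\eta$ in the forward direction, at cost at most $128E$. Cache the main result at the node given by (i), and send the remaining rate, at most $N/4$, to the main server.

Main responses cross frame links backward with load at most $N$, at cost at most 1 per link. Each link from the gateway to $U_0$ costs at most 1, and the server link costs at most 2. Therefore
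$$T^*\le\Pi+128E^2+E+N+2\le2\Pi .$$

**The accepted strategy.** Suppose that its cost satisfies $T\le K\Pi/64$. Then $|A|\le K$. By (ii), at most $K\Delta^d=N/6$ nodes of $U_0$ have a forward path to $A$.

The total background bit rate is at most $2NE$, and every storage price is at least $\Pi$. By (O1), caches answer a background bit rate of at most
$$2NE\cdot\frac T{\Pi L}\le\frac N{64}.$$
All other responses for background object $j$ cross from layer $j-1$ to layer $j$. So does the response to every main request that moves from layer $j$ to layer $j-1$. Each such link has load below $2N$. Summing over $j$, the total rate of backward moves by main requests in the frame is at most
$$\eta E+N/64=N/32.$$

Every main request falls into at least one row of this table.

| Request | Rate at most |
|---|---|
| Makes a backward move in the frame | $N/32$ |
| Is answered by the main server | $3N/8$ |
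| Is answered by a cache outside $U_d$ | $N/64$, by (O1) |
| Is answered in $U_d\setminus A$ | $N/32$, by (O2) |
| Is answered in $A$ with no backward move in the frame | $N/2$ |

For the last row, consider the last node of $U_0$ that the request visits. It has a forward path to $A$, so it is one of at most $N/6$ nodes. Each such node generates rate 1 and receives rate less than 2 from the gateway.

The rates sum to $61N/64<N$, a contradiction. Hence $\alpha\ge K/128=q^d/768$.

**Parameters.** The network has at most $c_dq^{d+1}\Delta^d$ nodes, where $c_d$ depends only on $d$. Since $d\le4/\varepsilon$ and $\beta\le n^{\varepsilon^2/12}$, we have $\Delta^d=O_\varepsilon(n^{\varepsilon/3})$. Choose the largest $q$ with $c_dq^{d+1}\Delta^d\le n$. Then
$$q^d=\Omega_\varepsilon\big(n^{(1-\varepsilon/3)d/(d+1)}\big)=\Omega_\varepsilon\big(n^{1-2\varepsilon/3}\big).$$
Thus $\alpha\ge n^{1-\varepsilon}$ for sufficiently large $n$. ∎

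## C Proof of Lemma 2

For (i), multiply
$$a_v\le\operatorname{dist}(v,S)+\sum_{x\in S}\big(a_v-\operatorname{dist}(v,x)\big)^+$$
by $r_v$ and sum over $v$.

For (ii), put $\lambda=\ln M$. Consider the following linear program, over requesters $v$ and pairs at finite distance:
$$\min\ \sum_{v,x}r_v\operatorname{dist}(v,x)p_{vx}+(1+\lambda)\sum_xb_xu_x
\quad\text{subject to}\quad \sum_xp_{vx}=1,\quad 0\le p_{vx}\le u_x .$$
Its dual maximizes $\sum_v r_va_v$ subject to $\Gamma_x(a)\le(1+\lambda)b_x$. It therefore suffices to find a placement costing at most the value of an optimal solution $(p,u)$.

Write $\bar b=\sum_xb_xu_x$ and $c_v=\sum_xr_v\operatorname{dist}(v,x)p_{vx}$. Define
$$f_v=\min_x\,[b_x+r_v\operatorname{dist}(v,x)].$$
Averaging with weights $p_{vx}$ gives $f_v\le c_v+\bar b$.

Form $S'$ from the server vertices by adding each $x$ independently with probability $1-e^{-\lambda u_x}$. Then, for each $v$ with $r_v\operatorname{dist}(v,S')>f_v$, add a vertex attaining $f_v$. The resulting cost is at most
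$$b(S')+\sum_v\min\{f_v,\ r_v\operatorname{dist}(v,S')\}.$$

Let $m_v(\theta)$ be the sum of $p_{vx}$ over all $x$ with $r_v\operatorname{dist}(v,x)\le\theta$. Then $\int_0^\infty(1-m_v(\theta))\,d\theta=c_v$. Convexity gives $e^{-\lambda m}\le(1-1/M)(1-m)+1/M$ for $m\in[0,1]$. The expected term for $v$ is therefore at most
$$\int_0^{f_v}e^{-\lambda m_v(\theta)}\,d\theta\le\Big(1-\frac1M\Big)c_v+\frac{f_v}M\le c_v+\frac{\bar b}M .$$
Since $\mathbb E\,b(S')\le\lambda\bar b$, the expected total is at most $\sum_vc_v+(1+\lambda)\bar b$. ∎

## D Proof of Theorem 2

Linear costs separate over objects, so fix one object. Its optimum $T_k^*=\min_S[c(S)+b(S)]$ is an integer and is attained by a pure strategy.

**The condition.** The advice gives a pure strategy, ranks proving loop-freedom, and its traffic. These are checked across arcs and determine each node's share of the cost. The advice also gives bids and a common number $\Theta$. Using transfers, the nodes check that $\sum_vr_va_v=\Theta$ and that the strategy costs at most $\alpha\Theta$.

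Call $x$ *cheap* if $b_x<\Theta$. Each vertex is given a potential $p_x$ and a list of triples $(v,r,u)$ with $r\ge0$. The nodes check:

1. $p_x\le0$ at cheap vertices, and $p_x\le\ell_{xx'}+p_{x'}$ on every arc.
2. If $a_v>p_v$, the list at $v$ contains $(v,r_v,a_v)$.
3. If the list at $x$ contains $(v,r,u)$ and $u-\ell_{xx'}>p_{x'}$, the list at $x'$ contains some $(v,r,u')$ with $u'\ge u-\ell_{xx'}$.
4. At a cheap vertex $x$, the sum of $ru^+$ over its list is at most $b_x$.

**Soundness.** If $x$ is not cheap, then $\Gamma_x(a)\le\Theta\le b_x$.

Suppose $x$ is cheap and $a_v>\operatorname{dist}(v,x)$. By check 1, every vertex $x'$ on a shortest path from $v$ to $x$ satisfies
$$a_v-\operatorname{dist}(v,x')>\operatorname{dist}(x',x)\ge p_{x'}.$$
Checks 2 and 3 then force an entry $(v,r_v,u)$ at $x$ with $u\ge a_v-\operatorname{dist}(v,x)$. Check 4 gives $\Gamma_x(a)\le b_x$.

By Lemma 2(i), $\Theta\le T_k^*$. Hence the strategy costs at most $\alpha T_k^*$.

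**Completeness.** Use an optimal pure strategy. If $T_k^*=0$, use zero bids, zero potentials and empty lists.

Otherwise, divide the bids of Lemma 2(ii) by $1+\ln M$. This gives bids $a^*$ with $\Gamma_x(a^*)\le b_x$ and total value
$$\Sigma=\sum_vr_va_v^*\ge \frac{T_k^*}{1+\ln M}.$$
Terms smaller than $\Sigma/(2M)$ contribute at most $\Sigma/2$. The remaining terms lie in $O(\log M)$ dyadic intervals. So there are a power of two $\omega$ and a vertex set $V'$ such that
$$r_va_v^*\in[\omega,2\omega)\ \text{ for }v\in V',\qquad |V'|\,\omega=\Omega(T_k^*/\log^2M).$$

Choose a uniformly random subset of $V'$ of size $\nu=\min\{|V'|,\lceil\sqrt{\kappa|V'|}\rceil\}$. Set $a_v=\omega/(2r_v)$ on this sample and $a_v=0$ elsewhere. Then $\Theta=\nu\omega/2$, and
$$T_k^*/\Theta=O\Big(\big(1+\sqrt{M/\kappa}\big)\log^2M\Big).$$

Say that $v\in V'$ *reaches* $x$ if $\operatorname{dist}(v,x)<\omega/(2r_v)$. Such a vertex contributes more than $\omega/2$ to $\Gamma_x(a^*)$. A cheap vertex is therefore reached by at most $2b_x/\omega<\nu$ members of $V'$. The expected number of these in the sample is at most $\nu^2/|V'|\le4\kappa$. By the Chernoff bound for sampling without replacement and a union bound, some sample contains only $O(\kappa+\log M)$ of them for every cheap vertex. Fix that sample.

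Let $p_x$ be the distance from $x$ to the nearest cheap vertex. It is finite because server vertices are cheap. At $x$, list the triple $(v,r_v,a_v-\operatorname{dist}(v,x))$ for each sampled $v$ whose last component exceeds $p_x$.

Checks 1–3 follow from the triangle inequality, and check 4 follows from $a\le a^*$. Every vertex listed at $x$ reaches a fixed nearest cheap vertex of $x$. Each list thus has length $O(\kappa+\log M)$.

Finally, $\omega$ and $1/\omega$ are polynomially bounded. All list entries and transfers are rationals of $O(\log M)$ bits, and the protocol rejects any advice exceeding these sizes. ∎

## E Proof of Theorem 3

For (i), first let $z^\dagger$ come from a pure strategy with placements $S_k^\dagger$. By (2) and Lemma 2(i),
$$\langle\pi,z\rangle\le\sum_k\big[c(S_k^\dagger)+\alpha b(S_k^\dagger)\big]\le\langle\pi,z^\dagger[\alpha]\rangle .$$
The inequality between the outer terms is linear in $z^\dagger$, so it holds throughout $\mathcal Z$. Convexity gives
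$$T(z^\dagger[\alpha])\ge T(z)+\langle\pi,z^\dagger[\alpha]-z\rangle\ge T(z).$$

For (ii), first-order optimality gives
$$\langle\pi,z\rangle=\min_{z'\in\mathcal Z}\langle\pi,z'\rangle=\sum_k\min_S\,[c(S)+b(S)].$$
Apply Lemma 2(ii) to each object.

For (iii), test the first part of (2) by Lemma 3, with $\tau_x=\alpha b_x$ and error $\delta/|\mathcal C|$ per object. Reject on any high answer. Check the second part with transfers. ∎

## F Proof of Lemma 4

Consider an ideal process in which every test answer that violates the guarantee of Lemma 3 is corrected. It agrees with the real process with probability at least $1-\delta$. Any output costs at most $c(S_0)+\sum_xb_x$. It therefore suffices to prove the bound without the last term for the ideal process.

Write $\Gamma_x$ for $c(S)-c(S\cup\{x\})$ under the current $S$. It never increases as $S$ grows. Let $c_j$ be the value of $c(S)$ at the start of stage $j$, and let $c_{-1}$ be its final value.

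**Remaining savings.** The last step of a stage has $p=1$. By the end of stage $j+1$, every vertex is in $S$ or has answered low, so $\Gamma_x\le2^{j+4}b_x$. The same inequality holds at the start of stage $j=J$, by the choice of $\Lambda$. Lemma 2(i), with bids $\operatorname{dist}(v,S)$, gives
$$c_j-c(S^\dagger)\le2^{j+4}\,b(S^\dagger)\qquad(0\le j\le J).\tag{3}$$

**Storage bought in a stage.** We adapt the covering argument of [16]. Consider pairs $(v,u)$ with $u\ge0$, under the measure $r_v\,du$. A vertex $x$ *covers* $(v,u)$ if $\operatorname{dist}(v,x)\le u$. Then $c(S)$ is the measure of the pairs not covered by $S$, and $\Gamma_x$ is the measure of those among them that $x$ covers.

Fix a pair and a stage $j$. After the test in step $i$ of the stage, define $X_i$ as follows. If the pair is still uncovered, $X_i$ is $p$ times the number of active vertices covering it. Otherwise $X_i=0$.

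Given the past, the pair becomes covered in step $i$ with probability at least $1-e^{-X_i}$. The active set only shrinks and $p$ doubles, so
$$\mathbb E[X_{i+1}\mid\text{past}]\le2X_ie^{-X_i}\le2(1-e^{-X_i}).$$
In the first step, $X_0\le1$, so $X_0\le2(1-e^{-X_0})$. Summing gives
$$\mathbb E\sum_iX_i\le4\Pr[\text{the pair is first covered in stage }j].$$

Every vertex that remains active after a test has $b_x\le2^{-j-2}\Gamma_x$. Integrating over all pairs, the expected price of the vertices added in stage $j$ is at most
$$2^{-j}\,\mathbb E[c_j-c_{j-1}].$$

**Summation.** Put $e_j=c_j-c(S^\dagger)$. By (3),
$$\sum_{j=0}^J2^{-j}(e_j-e_{j-1})=-e_{-1}+\sum_{j=0}^{J-1}2^{-j-1}e_j+2^{-J}e_J\le-e_{-1}+(8J+16)\,b(S^\dagger).$$
Taking expectations yields $\mathbb E[b(S)+c(S)]\le c(S^\dagger)+\alpha_\Lambda b(S^\dagger)$. ∎

## G Proofs of Theorem 4 and Corollary 1

**Theorem 4.** All loads lie in a bounded box, on which $\nabla T$ is bounded and Lipschitz. Put $\pi_t=\nabla T(\bar z_{t-1})$. Apply Lemma 4 to each object, and average over the pure strategies that make up $z_t^\dagger$. This gives
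$$\mathbb E[\langle\pi_t,z_t\rangle\mid\text{past}]\le\langle\pi_t,z_t^\dagger[\alpha_\Lambda]\rangle+O(1/t).$$
Let $\chi_t$ be $\langle\pi_t,z_t\rangle$ minus its conditional expectation. Since $\bar z_t=\bar z_{t-1}+(z_t-\bar z_{t-1})/t$, smoothness and then convexity give
$$\begin{aligned}
tT(\bar z_t)-(t-1)T(\bar z_{t-1})
&\le T(\bar z_{t-1})+\langle\pi_t,z_t-\bar z_{t-1}\rangle+O(1/t)\\
&\le T\big(z_t^\dagger[\alpha_\Lambda]\big)+\chi_t+O(1/t).
\end{aligned}$$
Sum over slots, divide by $t$, and take expectations to obtain the first claim. The $\chi_t$ are bounded martingale differences, so their average tends to zero almost surely. This gives the second claim. ∎

**Corollary 1.** We may take $\Lambda$ and the price range polynomial in $n$, and $\delta$ a sufficiently small inverse polynomial. If $T^*>0$, then $T^*\ge1$, and Lemma 4 gives expected cost $O(\log n)\,T^*$. If $T^*=0$, then $c(S_0)=0$, every test answers low, and the output costs zero.

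There are $O(\log^2n)$ tests, each using $O(\log^2n)$ sweeps of at most 25 rounds. Distances are integers, so replacing $a_v-\zeta_v$ by $\lceil a_v-\zeta_v\rceil^+$ does not change whether $\psi_x=0$. Every message then has $O(\log n)$ bits, for a total of $O(\log^5n)$ bits per link.

It remains to check that the instances of Appendix B.1 satisfy $h\le25$. Any node can reach any other through the server with at most four paid moves. A shortest path therefore has at most four paid moves, five runs of at most four forward moves, and one CPU arc. Theorem 1(a) applies and gives $\sqrt{n/\beta}=O(\log^2n)$, that is, $\beta=\Omega(n/\log^4n)$. ∎
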